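# THE MINIMAX NUMBER OF EXTRA ERRORS IN CLASSIFYING THE LEARNING SAMPLE FROM A MIXTURE WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** The members of a sample from a mixture with varying concentrations carry no labels. We ask how many more of them must be misclassified when the densities of the components are unknown than when they are known. Suppose that there are two components whose Bayes classifiers have at most $k$ thresholds, and that the concentrations $w_1\le\dots\le w_N$ are bounded away from 0 and 1 but otherwise arbitrary. We prove that the minimax number of extra errors is, up to constant factors, the largest $T\le N$ such that

$$T^2\sum_{j=1}^N(w_j-\bar w)^2\le k\cdot\#\{(i,j)\colon (i-j)(w_i-w_j)\le T\}.$$

No smoothness or margin condition is needed, and a single rule attains this bound for all $k$. For concentrations given by the quantiles of a fixed distribution, the best order $N^{1/3}$ is attained if and only if the distribution has a density in $L^{3/2}$.

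2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62C12, 62C20.

## 1. Introduction

A survey may record the district of a respondent but not the party he voted for. A medical study may give each patient a probability of a diagnosis but not the diagnosis itself. Such data form a sample from a mixture with varying concentrations: the class of each member is unknown, while its prior probabilities are known and change from member to member.

This sample is usually regarded as a learning sample for classifying a new object with fixed concentrations. Ivan'ko [1] obtains a limit law with normalization $N^{4/5}$ for the excess error of the kernel empirical Bayes classifier, assuming that the weighted densities are smooth and cross once, transversally. Exponential bounds are given in [2]. Minimization of the empirical risk over thresholds is studied in [3], and for labelled samples in [5]. Bounds of order $N^{-1/2}$ for learning from two unlabelled samples are obtained in [6].

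In this paper we classify the members of the learning sample itself. Each of them has its own concentrations, and hence its own Bayes classifier. If the Gram matrix of the concentrations is nondegenerate, adding up the worst-case bounds for individual members gives $O(\sqrt N)$ extra errors. However, densities that are least favorable for one member need not be so for another. We find the exact order of the total for an arbitrary sequence of concentrations bounded away from 0 and 1. Every exponent between $1/3$ and $1/2$ occurs.

We know of no earlier minimax result for this problem, but several works are related. Hannan and Van Ryzin [7] consider known densities and an unknown proportion, and show that the regret is smaller when the likelihood ratio has a diffuse distribution. False discovery rates under varying prior probabilities are studied in [8]. Upper bounds for recovering the labels of a hidden Markov sample are given in [9]. The average of weighted classification losses is a proper scoring rule [10], which is quadratic for uniform weights. Thus, for equally spaced concentrations and one threshold, our exponent corresponds to the familiar one for isotonic regression [11].

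The proof uses the weighted empirical measures of [4], Lépingle's inequality [13], and Assouad's method [15]. We also use a covering by intervals on which length times mass is roughly constant, in the spirit of [14]. For a single classifier with several thresholds, bounds under a margin condition must contain a logarithmic factor [12]. No such factor appears in the total.

## 2. The setting of the problem

Let $(\xi_j,\operatorname{ind}(j))$, $j=1,\dots,N$, be independent pairs. The class $\operatorname{ind}(j)\in\{1,\dots,M\}$ is not observed, and the concentrations $w_j^l=\mathsf P\{\operatorname{ind}(j)=l\}$ are known. Given $\operatorname{ind}(j)=l$, the observed characteristic $\xi_j\in\mathbf R$ has an unknown density $f_l$. Thus $\xi_j$ has the density $p_j=\sum_lw_j^lf_l$. Put $\mathbf w_j=(w_j^1,\dots,w_j^M)^\top$ and $m=f_1+\dots+f_M$, so that $p_j\le m$. Integrals in $x$ are taken over $\{m>0\}$.

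For an object with concentration vector $v$, the error of a classifier $G\colon\mathbf R\to\{1,\dots,M\}$ exceeds the Bayes error by

$$\mathcal E_v(G)=\int\Big(\max_lv^lf_l(x)-v^{G(x)}f_{G(x)}(x)\Big)dx\le1.$$

A *rule* $g$ assigns the class $g_j(\xi_1,\dots,\xi_N)$ to the member $j$. Let $L_j^*$ be the Bayes error for this member, and let $G_j$ be $g_j$ regarded as a random function of its $j$th argument. The *regret* on a nonempty set $S$ of members is

$$R_S(g,f)=\sum_{j\in S}\big(\mathsf P\{g_j\ne\operatorname{ind}(j)\}-L_j^*\big)=\sum_{j\in S}\mathsf E\,\mathcal E_{\mathbf w_j}(G_j).\tag{1}$$

It is the expected number of extra errors caused by not knowing the densities.

Let $\mathcal G_k$ consist of the classifiers that are constant on each of at most $k+1$ intervals partitioning the line. Let $\mathcal F_k$ consist of all $f=(f_1,\dots,f_M)$ such that, for every $v$, some Bayes classifier $G_v^*$ belongs to $\mathcal G_k$. We study

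$$R_S^*(k)=\inf_g\sup_{f\in\mathcal F_k}R_S(g,f),\qquad k\ge1,$$

and write $R^*(k)$ if $S$ is the whole sample.

**Example 2.1.** For $M=2$ write $w_j=w_j^1$, identify $v=(\lambda,1-\lambda)$ with $\lambda$, and put $\tau=f_2/m$. Then $\lambda f_1-(1-\lambda)f_2=(\lambda-\tau)m$ and

$$\mathcal E_\lambda(G)=\int_{\{G\ne G_\lambda^*\}}|\lambda-\tau|\,m\,dx.\tag{2}$$

The class $\mathcal F_1$ imposes the single-crossing assumption of [1] for every $\lambda$, without any regularity. It contains all pairs with a monotone likelihood ratio. The class $\mathcal F_2$ contains all pairs of normal densities.

For a set $A$ of members, let $U_A$ be the least eigenvalue of $\Gamma_A=\sum_{i\in A}\mathbf w_i\mathbf w_i^\top$. If $U_A>0$, the weighted empirical measures of [4] are

$$\hat\mu_A^l(B)=\sum_{i\in A}a_i^lI\{\xi_i\in B\},\qquad a_i^l=(\Gamma_A^{-1}\mathbf w_i)_l.$$

The weights satisfy

$$\sum_{i\in A}a_i^lp_i=f_l,\qquad|a_i^l|\le\frac1{U_A},\qquad\sum_{i\in A}(a_i^l)^2=(\Gamma_A^{-1})_{ll}\le\frac1{U_A}.\tag{3}$$

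For $M=2$ put $V_A=\min_c\sum_{i\in A}(w_i-c)^2$. Since $\det\Gamma_A=|A|V_A$ and $\operatorname{tr}\Gamma_A\le|A|$, we have $U_A\ge V_A$.

The statistic

$$\hat P_{A,v}(G)=\sum_lv^l\hat\mu_A^l\{G=l\}$$

is an unbiased estimator of the probability of correct classification. Denote by $\hat G_{A,v,k}$ a measurably chosen maximizer of it over $\mathcal G_k$, or a constant classifier if $U_A=0$. The *leave-one-out rule* assigns to the member $j$ the class $\hat G_{A,\mathbf w_j,k}(\xi_j)$, where $A=\{i\colon i\ne j\}$.

## 3. Main results

Let $M=2$, and let $\lambda_1\le\dots\le\lambda_n$ be the concentrations $w_j$, $j\in S$. Put $\bar w=N^{-1}\sum_{j=1}^Nw_j$ and

$$V=\sum_{j=1}^N(w_j-\bar w)^2,\qquad Q(t)=\#\{(i,j)\in\{1,\dots,n\}^2\colon(i-j)(\lambda_i-\lambda_j)\le t\},$$

$$T_k=\max\{t\in(0,n]\colon kQ(t)\ge Vt^2\}.\tag{4}$$

The function $Q$ is nondecreasing and right-continuous, $Q\ge n$, and $Q(n)=n^2$. Hence the maximum exists, $T_k=n$ for $k\ge V$, and

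$$T_k<n,\quad kQ(T_k)=VT_k^2\qquad\text{for }k<V.\tag{5}$$

The letter $C$ denotes absolute constants. The positive constants $c_\kappa$ and $C_\kappa$ depend only on the number $\kappa$ in the following assumption:

a1) $0<\kappa\le w_j\le1-\kappa$ for all $j\in S$.

**Theorem 3.1.** *For all $N$, $S$, $k$ and all concentrations, the leave-one-out rule satisfies $\sup_{f\in\mathcal F_k}R_S(g,f)\le CT_k$. If a1) holds, then*

$$c_\kappa T_k\le R_S^*(k)\le CT_k.$$

The number of thresholds need not be known.

**Theorem 3.2.** *For all $N$, $S$ and all concentrations there is a rule $g$ such that $\sup_{f\in\mathcal F_k}R_S(g,f)\le CT_k$ simultaneously for all $k\ge1$.*

*Remark 3.1.* The inequality $Q\le n^2$ and Lemma 4.2(c) below give

$$n\min\{1,(k/(4V))^{2/3}\}\le T_k\le n\min\{1,(k/V)^{1/2}\}.\tag{6}$$

Since $V\le N/4$, the minimax regret on the whole sample is at least $c_\kappa k^{2/3}N^{1/3}$ under a1) for $k\le N$. The lower bound needs some assumption like a1), because the regret vanishes if all $w_j\in\{0,1\}$. We do not determine the order in general when the concentrations accumulate at 0 or 1. In that case the lower bound can still be applied to the members that satisfy a1).

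**Example 3.1.** Let $w_j=j/N$, $N\ge2$, and $k\le N$. Then $V\asymp N$ and $Q(t)\le N(1+2\sqrt{Nt})$. Applying the lower bound to $\{j\colon1/4\le w_j\le3/4\}$, we get $R^*(k)\asymp k^{2/3}N^{1/3}$.

Now let the concentrations take $s\ge2$ equally spaced values from $1/4$ to $3/4$, each $N/s$ times. Then $Q(t)\asymp N^2/s+N^{3/2}t^{1/2}$ for $t\le N$, and

$$R^*(k)\asymp\sqrt{kN/s}+k^{2/3}N^{1/3}.$$

Thus about $(N/k)^{1/3}$ different concentrations are needed to reach the best order, although $V\asymp N$ for every $s$.

**Corollary 3.1.** *Let $\Pi$ be a nondegenerate distribution on $[\kappa,1-\kappa]$, and let $w_j$ be its quantile of level $(j-1/2)/N$. Fix $k$ and let $N\to\infty$. Then*

(a) *$R^*(k)=O(N^{1/3})$ if and only if $\Pi$ has a density in $L^{3/2}$;*

(b) *$R^*(k)=o(N^{1/2})$ if and only if $\Pi$ has no atoms.*

**Example 3.2.** Let $w_j=\frac14+\frac12(j/N)^\beta$ with $\beta\ge1$, and fix $k$. For $i<j$ we have $w_j-w_i\asymp(j-i)j^{\beta-1}N^{-\beta}$, whence

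$$Q(t)\asymp\sum_{j=1}^N\min\{j,\,1+(tN^\beta j^{1-\beta})^{1/2}\}.$$

Therefore $R^*(k)$ is of order $N^{1/3}$ for $\beta<3$, of order $N^{1/3}(\ln N)^{2/3}$ for $\beta=3$, and of order $N^{(\beta-1)/(2\beta)}$ for $\beta>3$.

Now let $M\ge3$ and assume that

b1) $w_j^l\ge\kappa>0$ for all $j$ and $l$;

b2) the least eigenvalue of $N^{-1}\sum_j\mathbf w_j\mathbf w_j^\top$ is at least $\gamma>0$.

For $r\ne l$ define $T_k^{rl}=T_k^{lr}$ by (4), with $n=N$, with $V$ replaced by $N$, and with $\lambda_1\le\dots\le\lambda_N$ the ordered ratios $w_j^r/(w_j^r+w_j^l)$.

**Theorem 3.3.** *If b1) and b2) hold and $k\ge M-1$, then $R^*(k)\asymp\max_{r\ne l}T_k^{rl}$, with constants depending only on $M$, $\kappa$, and $\gamma$. The leave-one-out rule attains this order.*

## 4. Weighted empirical measures and close pairs of concentrations

Put $\psi_\delta(u)=\delta^3/(\delta+|u|)^2$. This function increases in $\delta$ and decreases in $|u|$.

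We use the following case of Lépingle's inequality [13]. If $X_0=0,X_1,\dots,X_r$ is a real martingale, then

$$\mathsf E\max_{i_0<i_1<\cdots}\sum_s(X_{i_s}-X_{i_{s-1}})^6\le C\,\mathsf EX_r^6.\tag{7}$$

**Lemma 4.1.** *Let $|a_i|\le1/U$ and $\sum_ia_i^2\le1/U$. Suppose that $\phi=\sum_ia_ip_i$ satisfies $0\le\phi\le m$ almost everywhere on a Borel set $D$. Put*

$$\Phi(B)=\int_{B\cap D}\phi\,dx,\qquad\hat\Phi(B)=\sum_ia_iI\{\xi_i\in B\cap D\}.$$

*Then, for $0<\delta\le1$,*

$$\mathsf E\sup_B\big(\Phi(B)-2\hat\Phi(B)\big)\le C\left(\frac s{U\delta}+\int_D\psi_\delta(\phi/m)\,m\,dx\right),$$

*where $B$ runs over the unions of at most $s$ disjoint intervals.*

*Proof.* All suprema below may almost surely be restricted to intervals with rational ends. Put $h=1/(U\delta)$, $Z=\Phi-\hat\Phi$, and

$$\rho(B)=\int_{B\cap D}(\delta m+\phi)\,dx,\qquad\Psi(B)=\int_{B\cap D}\frac{(\delta m)^3}{(\delta m+\phi)^2}\,dx.$$

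The required bound is $C(sh+\Psi(\mathbf R))$. Since $\delta m-\phi\le4(\delta m)^3/(\delta m+\phi)^2$, we have $\Phi\ge\rho/2-2\Psi$. Hence

$$\Phi(B)-2\hat\Phi(B)\le2\big(Z(B)-\rho(B)/4\big)+2\Psi(\mathbf R).\tag{8}$$

For integers $q,i\ge0$ consider the intervals

$$W_{q,i}=\{x\colon i2^qh\le\rho((-\infty,x])<(i+2)2^qh\}.$$

Then $\rho(W_{q,i})\le2^{q+1}h$, and for fixed $q$ each point lies in at most two of them. Given an interval $J$, take the least $q\ge0$ with $\rho(J)\le2^qh$. Then $J$ lies in some $W_{q,i}$, and $\rho(J)+h\ge2^{q-1}h$. The inequality $z-\theta\le z^6/\theta^5$, valid for $\theta>0$, gives

$$Z(J)-\rho(J)/4\le h/4+Z(J)^6/(2^{q-3}h)^5.$$

Let $Y(W)$ be the supremum of $\sum_JZ(J)^6$ over finite families of disjoint intervals $J\subset W$. It follows that

$$\sup_B\big(Z(B)-\rho(B)/4\big)\le\frac{sh}4+\sum_{q,i}\frac{Y(W_{q,i})}{(2^{q-3}h)^5}.\tag{9}$$

Fix $W=W_{q,i}$ and put $\mu=\int_{W\cap D}m\,dx$. The quantity $Y(W)^{1/6}$ is a seminorm of $Z$, and $Z$ is a sum of independent centered terms. By symmetrization we may replace $Z$ in $\mathsf EY(W)$, at the cost of a factor $2^6$, by $\sum_j\varepsilon_ja_jI\{\xi_j\in\cdot\cap D\}$ with independent random signs $\varepsilon_j$. Condition on the sample and order the points $\xi_j\in W\cap D$. The partial sums of $\varepsilon_ja_j$ form a martingale, so (7) and Khinchin's inequality yield

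$$\mathsf EY(W)\le C\,\mathsf E\Big(\sum_ja_j^2I\{\xi_j\in W\cap D\}\Big)^3.$$

The terms of the last sum are independent and lie between 0 and $b=(h\delta)^2$. Their means add up to at most $z=h\delta\mu$. The third moment of the sum is therefore at most $z^3+3z^2b+zb^2\le3(z^3+zb^2)$, and

$$\mathsf EY(W)\le C\big(h^3(\delta\mu)^3+h^5\delta^5\mu\big).$$

Hölder's inequality gives $(\delta\mu)^3\le\rho(W)^2\Psi(W)$. Since $\delta m+\phi\le2m$, we also have $\delta^5\mu\le4\Psi(W)$. Thus $\mathsf EY(W)\le C4^qh^5\Psi(W)$. The expectation of the series in (9) is at most $C\Psi(\mathbf R)\sum_q8^{-q}$, and (8) completes the proof. $\square$

**Corollary 4.1.** *If $f\in\mathcal F_k$, $U_A>0$, and $0<\delta_{rl}\le1$, then*

$$\mathsf E\,\mathcal E_v(\hat G_{A,v,k})\le C\sum_{r\ne l}\left(\frac k{U_A\delta_{rl}}+\int_{\{G_v^*=r\}}\psi_{\delta_{rl}}\Big(\frac{v^rf_r-v^lf_l}m\Big)m\,dx\right).\tag{10}$$

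*In particular, for $M=2$, $V_A>0$, and $0<\delta\le1$,*

$$\mathsf E\,\mathcal E_\lambda(\hat G_{A,\lambda,k})\le C\left(\frac k{V_A\delta}+\int\psi_\delta(\lambda-\tau)\,m\,dx\right).\tag{11}$$

*Proof.* Define $\Phi_{rl}$ and $\hat\Phi_{rl}$ as in Lemma 4.1, with $D=\{G_v^*=r\}$ and $a_i=v^ra_i^r-v^la_i^l$. By (3) the assumptions of the lemma hold with $U=U_A$. Write $\hat G=\hat G_{A,v,k}$. Each set $B_l=\{\hat G=l\}$ consists of at most $k+1$ intervals, and

$$\sum_{r\ne l}\Phi_{rl}(B_l)=\mathcal E_v(\hat G),\qquad\sum_{r\ne l}\hat\Phi_{rl}(B_l)=\hat P_{A,v}(G_v^*)-\hat P_{A,v}(\hat G)\le0.$$

Hence $\mathcal E_v(\hat G)\le\sum_{r\ne l}(\Phi_{rl}-2\hat\Phi_{rl})(B_l)$, and the lemma applies. $\square$

The classifier in (11) does not depend on $\delta$, so $\delta$ can be chosen separately for each member. To make this choice, fix $t>0$ and put

$$n_j=n_j(t)=\#\{i\colon(i-j)(\lambda_i-\lambda_j)\le t\},\qquad d_j=t/n_j,\qquad\nu_j(d)=\#\{i\colon|\lambda_i-\lambda_j|\le d\}.$$

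Thus $Q(t)=\sum_jn_j$.

**Lemma 4.2.** (a) *$\nu_j(d_j)\le n_j\le3\nu_j(3d_j)$.*

(b) *$Q(Kt)\le3KQ(t)$ for $K\ge1$.*

(c) *If all $\lambda_j$ lie in an interval of length $\ell$ and $t\le n\ell$, then $Q(t)\ge\frac14n^{3/2}(t/\ell)^{1/2}$. In particular, $Q(t)\ge nt/4$ for $t\le n$.*

*Proof.* The indices counted in $\nu_j(d_j)$ are consecutive. If there were more than $n_j$ of them, we could choose $n_j+1$ consecutive ones including $j$. Each of these would satisfy $(i-j)(\lambda_i-\lambda_j)\le n_jd_j=t$, contradicting the definition of $n_j$.

An index counted in $n_j(t')$ but not in $\nu_j(d)$ satisfies $0<|i-j|<t'/d$. Hence

$$n_j(t')\le\nu_j(d)+2t'/d,\qquad t',d>0.\tag{12}$$

The choice $(t',d)=(t,3d_j)$ completes (a), and $(t',d)=(Kt,d_j)$ gives (b).

For (c) put $r=\lceil\sqrt{n\ell/t}\rceil\le2\sqrt{n\ell/t}$. Cut both $(0,n]$ and the given interval into $r$ equal parts, and group the indices according to the parts containing $j$ and $\lambda_j$. By monotonicity there are at most $2r$ groups. Every pair within a group is counted in $Q(t)$. The Cauchy–Schwarz inequality now gives $Q(t)\ge n^2/(2r)$. $\square$

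**Lemma 4.3.** *For $K\ge3$ there is a set $P$ of indices, containing an index with the largest $n_j$, such that*

(a) *the intervals $[\lambda_p-Kd_p,\lambda_p+Kd_p]$, $p\in P$, are disjoint;*

(b) *for every $j$ there is $p\in P$ with $d_p\le d_j$ and $|\lambda_j-\lambda_p|\le2Kd_j$;*

(c) *$Q(t)/(12K)\le\sum_{p\in P}n_p^2\le54\,Q(t)$.*

*Proof.* Examine the indices in order of nondecreasing $d_j$, and keep an index if its interval misses those already kept. This gives (a) and (b).

By Lemma 4.2(a), for each $p\in P$ there are $\lceil n_p/3\rceil$ consecutive indices $i$ with $|\lambda_i-\lambda_p|\le3d_p$. These blocks are disjoint, and every pair within a block is counted in $Q(2t)$. Thus $\sum_pn_p^2/9\le Q(2t)\le6Q(t)$.

Next attach each $j$ to some $p$ as in (b). Consider those $j$ attached to $p$ for which $2^sd_p\le d_j<2^{s+1}d_p$, where $s\ge0$ is an integer. Their points $\lambda_j$ are covered by at most $9K$ intervals of length $2^sd_p$. By Lemma 4.2(a), an interval of this length containing such a $\lambda_j$ contains at most $n_j\le2^{-s}n_p$ of the concentrations. These indices therefore contribute at most $9K4^{-s}n_p^2$ to $\sum_jn_j$. Summing over $s$ and $p$ completes the proof of (c). $\square$

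**Lemma 4.4.** *For $0<t\le n$ there are $\delta_1,\dots,\delta_n\in(0,1]$ such that*

$$\sum_j\frac1{\delta_j}\le C\frac{Q(t)}t,\qquad\sup_{u\in\mathbf R}\sum_j\psi_{\delta_j}(\lambda_j-u)\le Ct.$$

*Proof.* Take $P$ from Lemma 4.3 with $K=3$, and define

$$\delta(u)=\Big(\tfrac17\min_{p\in P}d_p(d_p+|u-\lambda_p|)\Big)^{1/2},\qquad\delta_j=\delta(\lambda_j).$$

Lemma 4.3(b) gives $\delta_j\le d_j$. If $p$ attains the minimum at $y$, then $d_p/7\le\delta(y)$. Consequently

$$\delta(u)^2\le\delta(y)\big(\delta(y)+|u-y|\big),\qquad\text{and so}\qquad\delta(u)\le\delta(y)+|u-y|/2.\tag{13}$$

Put $J_j=[\lambda_j-\delta_j/2,\lambda_j+\delta_j/2]$. Among the intervals containing a given point $y$, let $J_j$ be the longest. All their centers lie within $d_j$ of $\lambda_j$, so there are at most $n_j$ of them. Hence $\sum_i\delta_iI\{y\in J_i\}\le t$. Integrating against a function $F\ge0$, we obtain

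$$\sum_j\delta_j^2\inf_{J_j}F\le t\int_{\mathbf R}F(y)\,dy.\tag{14}$$

First take $F(y)=\delta(y)^{-3}$. By (13), $\delta(y)\le2\delta_j$ on $J_j$. Moreover,

$$\int_{\mathbf R}F(y)\,dy\le C\sum_{p\in P}\int_{\mathbf R}\frac{dy}{d_p^{3/2}(d_p+|y|)^{3/2}}\le C\sum_{p\in P}d_p^{-2}\le C\frac{Q(t)}{t^2}.$$

Thus (14) gives the first inequality.

Next fix $u$ and take $F(y)=\delta(u)^{1/2}(\delta(u)+|u-y|)^{-3/2}$, whose integral is 4. Put $\Delta_j=\delta(u)+|u-\lambda_j|$. By (13),

$$\delta_j\le(\delta(u)\Delta_j)^{1/2}\le\Delta_j\le2(\delta_j+|u-\lambda_j|).$$

In particular, $\delta(u)+|u-y|\le2\Delta_j$ for $y\in J_j$. Therefore

$$\psi_{\delta_j}(\lambda_j-u)\le4\delta_j^2\,\delta(u)^{1/2}\Delta_j^{-3/2}\le12\,\delta_j^2\inf_{J_j}F,$$

and (14) gives the second inequality.

Finally, replace $\delta_j$ by $\min(\delta_j,1)$. The second sum does not increase, and the first increases by at most $n\le4Q(t)/t$. $\square$

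## 5. Proofs of the main results

### 5.1. The upper bound in Theorem 3.1

Every rule has regret at most $n$. By (6), this proves the upper bounds of Theorems 3.1 and 3.2 if $V<12$ or $k\ge V$. Assume from now on that $V\ge12$ and $k<V$.

Let $A_1,\dots,A_n$ be any sets of members with $V_{A_j}\ge V/6$. Apply (11) with the numbers $\delta_j$ of Lemma 4.4 for $t=T_k$. Since $\int m\,dx=2$, relation (5) gives

$$\sum_{j=1}^n\mathsf E\,\mathcal E_{\lambda_j}(\hat G_{A_j,\lambda_j,k})\le C\left(\frac{kQ(T_k)}{VT_k}+T_k\right)=2CT_k,\qquad f\in\mathcal F_k.\tag{15}$$

Removing the member $i$ decreases $V$ by $\frac N{N-1}(w_i-\bar w)^2\le1$. Thus (15) applies to the leave-one-out rule, and (1) gives the result. $\square$

### 5.2. The lower bound in Theorem 3.1

Here $V$ and $k$ are arbitrary. Put

$$K=10/\kappa,\qquad d_0=\kappa/(2K),\qquad t=d_0^2T_k/16,$$

and take $P$ from Lemma 4.3. Lemma 4.2(b) and (4) give $Q(t)/t^2\ge V/k$. Lemma 4.2(c) gives $\max_jn_j\ge\sqrt{nt}/4$, so $\min_jd_j\le4\sqrt{t/n}\le d_0$. Hence $P'=\{p\in P\colon d_p\le d_0\}$ is nonempty.

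The points $\lambda_p$, $p\in P\setminus P'$, are more than $\kappa$ apart, so there are at most $1/\kappa$ of them. For each of them, $d_p^{-2}$ is smaller than for any element of $P'$. By Lemma 4.3(c),

$$H:=\sum_{p\in P'}d_p^{-2}\ge c_\kappa\frac{Q(t)}{t^2}\ge c_\kappa\frac Vk.\tag{16}$$

*Construction of the densities.* Place $k$ rows of intervals one after another on the line. Each row contains one interval, called a cell, of length $b_p=1/(kHd_p^2)$ for every $p\in P'$. The total length of the cells is 1. In odd rows the cells follow in increasing order of $\lambda_p$, and a function $\chi$ equals $1$ on the left half of each cell and $-1$ on the right half. Even rows are mirror images of odd rows.

Attach a parameter $\omega\in\{0,1\}$ to every cell. On a cell of type $p$ put $\theta_p=\lambda_p+4d_p$, $\eta_p=8d_p/\kappa$, and

$$f_1=1-\theta_p+\omega\eta_p(1-\bar w)\chi,\qquad f_2=\theta_p-\omega\eta_p\bar w\chi.$$

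Since $4d_p+\eta_p\le Kd_p\le\kappa/2$, both functions are at least $\kappa/2$. Their integrals over the union of the cells are less than 1 and do not depend on the parameters. Spread the remaining mass of $f_1$ uniformly over an interval inserted just before the first row, and that of $f_2$ over an interval inserted just after the first row.

On a cell of type $p$,

$$\lambda f_1-(1-\lambda)f_2=\lambda-\theta_p+\omega\eta_p\sigma(\lambda)\chi,\qquad\sigma(\lambda)=\lambda(1-\bar w)+(1-\lambda)\bar w,\tag{17}$$

where $\min(\lambda,1-\lambda)\le\sigma(\lambda)\le1$. The left side vanishes at $\lambda=\tau$. Hence $\tau\in[\theta_p-\eta_p,\theta_p]$ where $\chi=1$, and $\tau\in[\theta_p,\theta_p+\eta_p]$ where $\chi=-1$.

These ranges lie in the disjoint intervals of Lemma 4.3(a). On the two inserted intervals $\tau$ equals 0 and 1, respectively. Thus $\tau$ consists of $k$ monotone pieces of alternating directions, and $I\{\tau<\lambda\}$ changes its value at most $k$ times. Therefore $f\in\mathcal F_k$ for all values of the parameters.

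*Estimation of the regret.* Changing the parameter of one cell from 0 to 1 adds $\eta_p(w_i-\bar w)\chi$ to $p_i$ on this cell and changes nothing elsewhere. Bound each Kullback–Leibler divergence by the corresponding $\chi^2$-divergence. By (16), the divergence between the two laws of the sample, or of any part of it, is at most

$$\frac2\kappa\,b_p\eta_p^2V=\frac{128\,V}{\kappa^3kH}\le C_\kappa.$$

By the Bretagnolle–Huber inequality [15, Section 2.4], the two error probabilities of any test between these laws add up to at least $e^{-C_\kappa}/2$.

At least $n_p/3$ members of $S$ have concentrations within $3d_p$ of $\lambda_p$. Take such a member and a point $x$ of the cell with $\chi(x)=1$. Then (17) is at most $-d_p$ if $\omega=0$ and at least $d_p$ if $\omega=1$. The decision of a rule for this member at $x$ is thus a test for $\omega$ based on the other members, and a wrong decision costs at least $d_p$.

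Averaging (1) over independent uniformly distributed parameters, we obtain for every rule

$$\sup_{f\in\mathcal F_k}R_S(g,f)\ge\frac{e^{-C_\kappa}}4\,k\sum_{p\in P'}\frac{b_p}2\cdot\frac{n_p}3\,d_p=\frac{e^{-C_\kappa}}{24}\,t=c_\kappa T_k.\qquad\square$$

### 5.3. Proof of Theorem 3.2

We use hold-out selection with the penalty $T_k$. As noted in Section 5.1, we may assume that $V\ge12$ and that $f\in\mathcal F_{k_0}$ with $k_0<V$. First observe that

$$\min(2T_k,n)\le T_{4k}\le12T_k,\qquad k<V.\tag{18}$$

The left inequality follows from (4) and the monotonicity of $Q$. For the right one write $T_{4k}=KT_k$ with $K\ge1$. Lemma 4.2(b) and (5) give $VK^2T_k^2\le4kQ(KT_k)\le12KVT_k^2$.

*The rule.* Order the whole sample by concentrations and split it into three parts by the residue of the rank modulo 3. For $c\in[0,1]$ the ordered sequence $(w_i-c)^2$ takes values in $[0,1]$ and has total variation at most 1. Hence each part $A$ satisfies $V_A\ge V/3-2\ge V/6$.

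To classify the members of one part, denote the other two parts by $A$ and $A'$, and put $G_{j,k}=\hat G_{A,\lambda_j,k}$ for $j=1,\dots,n$. Let $\mathcal K=\{1,4,16,\dots\}$ end at the first power of 4 that is at least $V$. Choose $\hat k\in\mathcal K$ maximizing

$$\sum_{j=1}^n\hat P_{A',\lambda_j}(G_{j,k})-T_k,$$

and apply $G_{j,\hat k}$ to the $j$th member of $S$ if it lies in the given part. Put

$$D_k=\sum_{j=1}^n\mathcal E_{\lambda_j}(G_{j,k}),\qquad\hat D_k=\sum_{j=1}^n\big(\hat P_{A',\lambda_j}(G^*_{\lambda_j})-\hat P_{A',\lambda_j}(G_{j,k})\big).$$

Then $\hat k$ minimizes $\hat D_k+T_k$. By (1), it suffices to prove that $\mathsf ED_{\hat k}\le CT_{k_0}$.

*A moment bound.* Put $t=T_1$ and $n_*=\max_jn_j(t)$. Lemma 4.3(c), Lemma 4.2(c), and (5) give

$$n_*^2\le54\,Vt^2,\qquad n\le4Vt.\tag{19}$$

Condition on the observations in $A$ and fix $k$. Let $e(x)$ be the number of $j$ with $G_{j,k}(x)\ne G_{\lambda_j}^*(x)$, and let $\ell(x)$ be the sum of $|\lambda_j-\tau(x)|$ over these $j$. By (2), $D_k=\int\ell m\,dx$.

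By Lemma 4.2(a), an interval of length $t/n_*$ contains at most $n_*$ of the points $\lambda_j$. Suppose that $e(x)\ge4n_*$, and put $s=\lfloor e(x)/(4n_*)\rfloor\ge e(x)/(8n_*)$. At most $2sn_*\le e(x)/2$ points lie within $st/n_*$ of $\tau(x)$, so $\ell(x)\ge te(x)^2/(16n_*^2)$. Thus, for all $x$,

$$e(x)^2\le16n_*^2\big(1+\ell(x)/t\big).\tag{20}$$

Conditionally, $\hat D_k$ has mean $D_k$ and is a sum of independent terms $X_i$, $i\in A'$, with $|X_i|\le e(\xi_i)\max_l|a_i^l|$. By (3), (19), and (20), we have $|X_i|\le Ct$, and the conditional second moments add up to at most $Ct(t+D_k)$. Hence the conditional fourth moment of $\hat D_k-D_k$ is at most $Ct^2(t+D_k)^2$.

*Conclusion.* Put

$$\Xi_k=\Big(|\hat D_k-D_k|-\frac{D_k+T_k}2\Big)_+\le\frac{8(\hat D_k-D_k)^4}{(D_k+T_k)^3}.$$

Since $T_k\ge t$, we get $\mathsf E\,\Xi_k\le Ct^2/T_k$. By (18), $\sum_{k\in\mathcal K}1/T_k\le3/t$, and so $\sum_{k\in\mathcal K}\mathsf E\,\Xi_k\le CT_1$. For every $k\in\mathcal K$,

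$$\tfrac12(D_{\hat k}+T_{\hat k})\le\hat D_{\hat k}+T_{\hat k}+\Xi_{\hat k}\le\hat D_k+T_k+\Xi_{\hat k}\le\tfrac32(D_k+T_k)+\Xi_k+\Xi_{\hat k}.$$

Choose $k\in\mathcal K$ with $k_0\le k<4k_0$. Then $f\in\mathcal F_k$, and (15) and (18) give $\mathsf ED_{\hat k}\le CT_k\le12CT_{k_0}$. $\square$

### 5.4. Proof of Corollary 3.1

Here $V\asymp N$, and the number of concentrations in any interval $J$ differs from $N\Pi(J)$ by at most 1. By Theorem 3.1 it suffices to study $T_k$.

(a) Let $\Pi$ have a density $\pi\in L^{3/2}$. Apply Lemma 4.3 with $K=3$ and denote its intervals by $J_p$. If $n_p\ge6$, then $\Pi(J_p)\ge n_p/(6N)$ by Lemma 4.2(a). Since $|J_p|=6t/n_p$, Hölder's inequality gives

$$n_p^2\le36N^{3/2}t^{1/2}\int_{J_p}\pi(u)^{3/2}\,du.$$

Hence $Q(t)=O(N+N^{3/2}t^{1/2})$ uniformly in $t$, and $T_k=O(N^{1/3})$.

Conversely, let $T_k<t:=aN^{1/3}$ for some $a$ and all large $N$. Then $Q(t)\le Nt^2$. Fix finitely many disjoint intervals $J$ of positive length, and apply Lemma 4.2(c) to the concentrations in each $J$ with $\Pi(J)>0$. Letting $N\to\infty$, we get

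$$\sum_J\Pi(J)^{3/2}|J|^{-1/2}\le4a^{3/2}.$$

By the criterion of F. Riesz [16], uniform boundedness of these sums is equivalent to the existence of a density in $L^{3/2}$.

(b) If $\Pi$ has an atom, then $Q(t)\asymp N^2$ uniformly in $t>0$, and $T_k\asymp N^{1/2}$. If it has no atoms, apply (12) with $t'=T_k=O(N^{1/2})$ and an arbitrarily small fixed $d$. This gives $Q(T_k)=o(N^2)$, whence $T_k=o(N^{1/2})$. $\square$

### 5.5. Proof of Theorem 3.3

If $N<2/\gamma$ or $k\ge N$, the upper bound follows from (6) with $V$ replaced by $N$. Otherwise every leave-one-out set $A$ has $U_A\ge\gamma N-1\ge\gamma N/2$.

Put $\tau_{rl}=f_l/(f_r+f_l)$, with $0/0=0$. On the set where $r$ is the Bayes class of the member $j$ we have $f_r\ge\kappa m/M$. Therefore, on this set,

$$\frac{w_j^rf_r-w_j^lf_l}m\ge\frac{2\kappa^2}M\left|\frac{w_j^r}{w_j^r+w_j^l}-\tau_{rl}\right|.$$

Also $\psi_\delta(cu)\le c^{-2}\psi_\delta(u)$ for $0<c\le1$. Sum (10) over the members, taking for each pair $(r,l)$ the numbers of Lemma 4.4 with $t=T_k^{rl}$. As in (15), this pair contributes at most a constant times $T_k^{rl}$.

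For the lower bound fix $r\ne l$. Construct $f_r$ and $f_l$ as $f_1$ and $f_2$ in Section 5.2, with $T_k^{rl}$, $N$, and $1/2$ in place of $T_k$, $V$, and $\bar w$. Use only $k'=k-M+2\ge k/M$ rows, with cells of length $b_p=1/(k'Hd_p^2)$. Let the other components be uniform on $M-2$ further disjoint intervals to the right. Then $f\in\mathcal F_k$.

On the cells $p_i\ge\kappa^2$, and changing one parameter changes $p_i$ by at most $\eta_p$. The divergence between the corresponding laws is therefore at most $Nb_p\eta_p^2/\kappa^2$, which by (16) is bounded by a constant depending on $M$ and $\kappa$. For the members and points considered at the end of Section 5.2, every decision other than the Bayes one costs at least $2\kappa d_p$. The same averaging shows that $R^*(k)$ is at least a constant times $T_k^{rl}$. $\square$
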